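# Short Proofs for the Online Learning of Optimal Sequential Testing Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Testing Problem (OTP), an agent buys tests one at a time for each of $T$ subjects and then makes a decision whose reward it may never see. Chen and Al Kontar (2025) showed that the minimax regret has order $T^{2/3}$, up to logarithms, and that Explore-Then-Commit (ETC) attains it. This paper gives a shorter proof, with the same or better dependence on the number of tests, the support size and the condition number. For discrete outcomes, one deterministic inequality and Hoeffding's inequality replace the propagation of errors through the dynamic program. For Gaussian outcomes, a second-moment bound replaces the perturbation analysis of conditional distributions and shows that the condition number is not needed. One martingale calculation gives both of their lower bounds. We also shorten the proof of their $\tilde O(\sqrt T)$ bound for online maximum entropy sampling.

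## 1. Introduction

A test is worth buying when it improves the final decision by more than its price. Whether it does so depends on the outcomes already seen and on the joint distribution of all outcomes. When that distribution is unknown, each skipped test saves money but withholds data from later decisions. Chen and Al Kontar (2025), abbreviated CA below, formalized this conflict as the **Online Testing Problem** and determined its regret rate. We show that their results follow from a few elementary calculations.

### 1.1. Motivating Applications

CA motivate the model by quality control, medical diagnosis and environmental monitoring. In the first two, the value of a decision can depend on measurements that were never taken, and this leads to the rate $T^{2/3}$. In the third, the objective depends only on the sensors that were used, and the rate improves to $\sqrt T$.

### 1.2. Brief Problem Description

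There are $d$ tests with known costs $c_i\in[0,1]$, a set $\mathcal Y$ of decisions, and a known reward function $f(x,y)\in[0,1]$. Bounded rewards and costs reduce to this case by a shift and a common rescaling.

Subject $t\in[T]$ has a hidden outcome vector $x^{(t)}\in\mathbb R^d$, drawn independently from an unknown distribution $\mathcal P$. The agent adaptively reveals a set $S$ of its coordinates, chooses $y\in\mathcal Y$, and earns $f(x^{(t)},y)-\sum_{i\in S}c_i$. It observes only the revealed coordinates. For discrete $\mathcal P$, the support size is $|\mathcal P|$. For Gaussian $\mathcal P$, the covariance matrix is nonsingular with condition number $\sigma$.

### 1.3. Related Literature

Sequential experimental design goes back to Chernoff (1959). Atan and van der Schaar (2016) learn sequences of costly observations online, in a model where the reward is observed. The closest work is CA. The model, the algorithms, the hard instances and the rates studied here are theirs, and we know of no other proof of their theorems.

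One related line of research concerns paid feedback. The rate $T^{2/3}$ is familiar from partial monitoring (Cesa-Bianchi et al. 2006) and from bandits with paid observations (Seldin et al. 2014). Our lower bound uses a hypercube prior, as in Assouad (1983), and the martingale of posterior beliefs, as in Aumann and Maschler (1995). The same Bayes update and second-moment estimate appear, for a single unknown sign in a different paid-observation problem, in arXiv:2612.32837 (2026, Section 5.1).

Another line controls all policies at once through a distance between distributions. Guo et al. (2019) and Hu and Ghuge (2026) do this for independent coordinates. For Pandora's problem, Guo et al. also avoid the loss caused by the worst-case total cost, by a specialized argument. We adopt their view of a policy as a function of the outcome vector.

Three further ingredients are classical. The comparison of two samples comes from Vapnik and Chervonenkis (1971). The union bound over subsets is the usual route to $L_1$ deviation bounds (Weissman et al. 2003). The calculation in Lemma 1 is the energy inequality for increasing processes (see Kikuchi 1992).

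### 1.4. Main Results and Our Contributions

The main result of CA is the minimax rate of the OTP, given by their Theorems 1–4. We prove all four, as well as their Theorem 5. The only results we quote are the three standard tail bounds stated in Appendix A.

1. **One argument for both lower bounds.** Theorem 1 gives $\Omega(|\mathcal P|^{1/3}T^{2/3})$ directly (CA, Theorems 1 and 2). It needs no relative entropy, no case distinction on the number of tests, and no reduction to subproblems with random horizons.

2. **Discrete ETC without error propagation.** Theorem 2 gives $O(d|\mathcal P|^{1/3}T^{2/3})$ at any fixed confidence level (CA, Theorem 3). CA use four lemmas, an induction over states and a bound on visiting probabilities. Our proof involves no states, conditional distributions or value functions.

3. **Gaussian ETC without conditioning.** Theorem 3 gives $\tilde O(d\sigma^2T^{2/3})$ (CA, Theorem 4). A one-dimensional integral replaces the perturbation bounds for conditional means and covariances. A shorter exploration phase gives $\tilde O(dT^{2/3})$.

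4. **Entropy sampling.** Theorem 4 gives $\tilde O(d^3\sigma\sqrt T)$ (CA, Theorem 5). Here we keep the original outline and shorten its two technical steps.

## 2. The General Online Testing Problem

### 2.1. MDP Formulation

A state records the coordinates revealed so far and their values. A deterministic policy $\pi$ assigns to each state an unperformed test or a decision. On an outcome vector $x$, it performs a set of tests $S_\pi(x)$ and makes a decision $y_\pi(x)$. Its net reward is

$$g_\pi(x)=f(x,y_\pi(x))-\sum_{i\in S_\pi(x)}c_i .$$

The function $g_\pi$ does not depend on the distribution of $x$. It takes values in $[-d,1]$, an interval of length $B=d+1$.

*Asymptotic notation.* As in CA, rates are asymptotic in $T$, and $\tilde O$ hides logarithmic factors. Throughout, $\delta\in(0,1)$.

### 2.2. Clairvoyant Policy

Given a distribution $Q$, dynamic programming returns a deterministic policy

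$$\pi_Q\in\arg\max_\pi \mathbb E_Q\,g_\pi. \tag{1}$$

As in CA, the maxima in the dynamic program are taken to be attained by a measurable policy, which is automatic for finite $\mathcal Y$. We use no property of $\pi_Q$ other than (1). In particular, ties and actions at states of probability zero may be resolved arbitrarily.

The clairvoyant policy is $\pi^*=\pi_{\mathcal P}$. An agent that plays $\pi^{(t)}$ in episode $t$, possibly chosen at random, has cumulative regret

$$R_T=\sum_{t=1}^T\big(g_{\pi^*}(x^{(t)})-g_{\pi^{(t)}}(x^{(t)})\big).$$

### 2.3. Mini-Max Lower Bound

We use the instances of CA, written with signs. Fix $\theta\in\{\pm1\}^m$ and $\varepsilon\in(0,\frac12]$. Test 2 is free, and its outcome $x_2$ is uniform on $[m]$. Test 1 costs $3/4$, and its outcome $x_1\in\{\pm1\}$ has conditional mean $\varepsilon\theta_{x_2}$. The decision $y\in\{\pm1\}$ earns $\mathbf 1\{y=x_1\}$. Thus $|\mathcal P|=2m$, and test 2 can be dropped when $m=1$.

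**Theorem 1.** *Let $1\le m\le T$ and $\varepsilon=\frac12(m/T)^{1/3}$. For every algorithm there is a $\theta$ such that*

$$\mathbb E R_T\ge \tfrac{3}{16}\,m^{1/3}T^{2/3}.$$

A restriction such as $m\le T$ is unavoidable, because an agent that never tests has regret at most $T$.

The idea is to draw $\theta$ at random and follow its posterior mean. Each paid test incurs constant regret and moves one coordinate of this martingale by at most $2\varepsilon$. Good guesses therefore require on the order of $m/\varepsilon^2$ tests. The proof is in Section A.1.

### 2.4. Methodology: Explore-Then-Commit

> **Algorithm 1** (ETC; CA, Algorithms 2 and 3).
> 1. For the first $N$ subjects, perform all tests and make the best decision.
> 2. Form an estimate $\hat{\mathcal P}$ from these $N$ vectors.
> 3. Play $\hat\pi=\pi_{\hat{\mathcal P}}$ for all remaining subjects.

For discrete outcomes, $\hat{\mathcal P}$ is the empirical distribution.

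**Theorem 2.** *Let $K=|\mathcal P|<\infty$ and $N=\lfloor K^{1/3}T^{2/3}\rfloor$. With probability at least $1-\delta$,*

$$R_T\le (d+1)\,K^{1/3}T^{2/3}\Big(3+2\sqrt{\ln(1/\delta)/K}\Big).$$

*The bound remains true when $\pi^*$ is replaced by the best policy in hindsight.*

No policy beats $\hat\pi$ on the exploration sample. A policy can therefore beat it on the remaining subjects only to the extent that the two samples have different frequencies. Section A.2 turns this observation into a proof.

For $\mathcal P=\mathcal N(\mu,\Sigma)$, the estimate is $\hat{\mathcal P}=\mathcal N(\hat\mu,\hat\Sigma)$, where

$$\hat\mu=\frac1N\sum_{t\le N}x^{(t)},\qquad \hat\Sigma=\frac1N\sum_{t\le N}(x^{(t)}-\hat\mu)(x^{(t)}-\hat\mu)^\top .$$

**Theorem 3.** *Let $\mathcal P$ be Gaussian, $L=\ln(8d^2/\delta)$ and $N\ge640d^2L$. With probability at least $1-\delta$,*

$$R_T\le BN+45\,dT\sqrt{L/N}+B\sqrt{2TL}.$$

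*In particular, CA's choice $N=\lfloor\sigma^2T^{2/3}\rfloor$ gives $R_T=\tilde O(d\sigma^2T^{2/3})$, and $N=\lfloor T^{2/3}\rfloor$ gives $R_T=\tilde O(dT^{2/3})$.*

The total variation distance between $\mathcal P$ and $\hat{\mathcal P}$ has order $d/\sqrt N$. Multiplying it by the range $B$ of $g_\pi$ would lose a factor of $d$. We avoid this loss because an optimal policy never expects to spend more than 1 on further tests. Its net reward therefore has second moment at most 3, and Cauchy–Schwarz applies. The proof is in Section A.3.

*Remark 1 (sample size).* The condition on $N$ holds for all large $T$. Some condition is necessary, since $\hat\Sigma$ is singular for $N\le d$. CA's proof also assumes a large sample, with $N\gtrsim d\sigma^2$. If our condition fails for either choice of $N$, then $T=O(d\sqrt L\,T^{2/3})$, so never testing already achieves the stated rate.

*Remark 2 (centering).* CA print $\hat\Sigma$ without centering. Our proof also covers that estimator when $\mu=0$. For $\mu\ne0$, centering is necessary. Take $x\sim\mathcal N(1,1)$, $c_1=1$, and two decisions with rewards $1/2$ and $\mathbf 1\{|x-1|\le0.8\}$. The second is worth about $0.58$, but only about $0.43$ under the uncentered limit $\mathcal N(1,2)$, so the regret would be linear.

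## 3. Online Cost-sensitive Maximum Entropy Sampling Problem

### 3.1. Problem Formulation

Let $\mathcal P=\mathcal N(0,\Sigma)$, where $\Sigma$ has extreme eigenvalues $\lambda_{\max}\ge\lambda_{\min}>0$. A bound $\sigma\ge\lambda_{\max}/\lambda_{\min}$ is known. Write $\Sigma_S$ for the principal submatrix indexed by $S\subseteq[d]$. For a fixed $\lambda>0$, the value of $S$ is

$$H(S)=\frac\lambda2\big(|S|\ln(2\pi e)+\ln\det\Sigma_S\big)-\sum_{i\in S}c_i .$$

In episode $t$, the agent chooses a set $S^{(t)}$ and observes those coordinates. With $\Delta(S)=\max H-H(S)$, the regret is $R_T=\sum_t\Delta(S^{(t)})$.

### 3.2. Iterative Elimination Algorithm

Fix $\kappa\in(0,1]$; CA use the constant in Bernstein's inequality. Put

$$L_t=\ln\frac{\pi^2d^2t^2}{\delta},\qquad U_t=8\sigma\max\Big\{d^3\sqrt{\frac{L_t}{\kappa t}},\ \frac{d^4L_t}{\kappa t}\Big\}.$$

The algorithm keeps a family $\mathcal C$ of candidates, initially all subsets of $[d]$. A pair $\{i,j\}$, with $i=j$ allowed, is *active* if some candidate contains it.

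> **Algorithm 2** (CA, Algorithm 4). While $|\mathcal C|>1$, do the following in episode $t$.
> 1. Select a least observed active pair, and test a largest candidate containing it.
> 2. If $U_t\le1$, estimate each active entry $\Sigma_{ij}$ by averaging the products $x_ix_j$ observed before episode $t$. Let $\hat H$ be the resulting plug-in value. Delete every candidate $S$ with $\hat H(S)+\lambda U_t\le\max_{\mathcal C}\hat H$.
>
> When one candidate remains, play it from then on.

### 3.3. Theory and Proof Sketch

**Theorem 4.** *Let $t_0=|\{t\ge1:U_t>1\}|$, which is finite and independent of $T$. With probability at least $1-\delta$, for all $T$,*

$$R_T\le(t_0+1)\max_S\Delta(S)+32\lambda\sigma d^3\sqrt{TL_T/\kappa}.$$

*Hence $R_T=\tilde O(d^3\sigma\sqrt T)$ for large $T$.*

As in CA, balanced sampling makes every active entry accurate. We obtain the concentration bound by writing a product as a difference of squares. We then pass from entries to entropy by monotonicity of the determinant, so no determinant perturbation theorem is needed. The proof is in Section A.4.

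## 4. Conclusion

The upper bounds for the OTP require only that the committed policy be optimal for the estimated distribution. How that policy is computed plays no role. The matching lower bound follows because the posterior moves only when the agent pays for a test. These arguments recover the rates of CA, extend the discrete guarantee to the best policy in hindsight, and remove the condition number from the Gaussian rate.

## Appendix A. Proofs of Theorems

We use three standard tail bounds.

- If $X_t$ are independent and lie in intervals of lengths $r_t$, then $\mathbb P\big(\sum_t(X_t-\mathbb EX_t)\ge z\big)\le\exp(-2z^2/\sum_tr_t^2)$ for $z>0$ (Hoeffding 1963).
- If $\xi$ is standard normal, then $\mathbb P(|\xi|\ge z)\le2e^{-z^2/2}$ for $z>0$.
- If $\xi_1,\dots,\xi_n$ are independent standard normals, then $\mathbb P\big(|\frac1n\sum_t\xi_t^2-1|\ge\epsilon\big)\le2e^{-n\epsilon^2/8}$ for $0<\epsilon<1$ (Wainwright 2019, Example 2.11).

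Exploration in ETC contributes at most $BN$ to the regret. We may therefore assume $N<T$ in Sections A.2 and A.3.

### A.1. Proof of Theorem 1

Draw $\theta$ uniformly from $\{\pm1\}^m$. It suffices to bound the regret averaged over $\theta$. We may assume that the algorithm is deterministic, by conditioning on its random seed, and that it always performs the free test first.

Let $\mathcal F_t$ be the observations from the first $t$ episodes. Then $M_t(j)=\mathbb E[\theta_j\mid\mathcal F_t]$ is a martingale starting at 0. Let $I_t$ indicate that test 1 is performed in episode $t$, and put $n=\mathbb E\sum_{t\le T}I_t$.

The likelihood of $\theta$ is proportional to the product of $1+\varepsilon x_1\theta_{x_2}$ over the subjects who received test 1. The posterior is therefore a product measure. Episode $t$ changes only its coordinate $x_2^{(t)}$, and only if $I_t=1$. In that case, Bayes' rule changes the mean $M$ of this coordinate by

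$$\left|\frac{M+\varepsilon x_1}{1+\varepsilon x_1M}-M\right|=\frac{\varepsilon(1-M^2)}{1+\varepsilon x_1M}\le\varepsilon(1+|M|)\le2\varepsilon .$$

Martingale increments are orthogonal, so $\mathbb E\sum_jM_t(j)^2\le4\varepsilon^2n$ for all $t\le T$. Since $x_2^{(t)}$ is uniform and independent of $(\theta,\mathcal F_{t-1})$, Cauchy–Schwarz gives

$$\mathbb E\big|M_{t-1}(x_2^{(t)})\big|\le2\varepsilon\sqrt{n/m}.$$

Now condition on $\mathcal F_{t-1}$ and on $x_2^{(t)}=j$. Testing earns at most $1/4$. Guessing $y$ without testing earns $\frac12(1+\varepsilon yM_{t-1}(j))$ in expectation. In both cases the expected reward is at most

$$\tfrac12+\tfrac\varepsilon2|M_{t-1}(j)|-\tfrac14I_t .$$

The clairvoyant can earn $\frac12(1+\varepsilon)$ by guessing $\theta_j$. Summing over $t$ and completing the square in $\sqrt n$, we obtain

$$\mathbb ER_T\ge\frac{\varepsilon T}2-\varepsilon^2T\sqrt{\frac nm}+\frac n4\ge\frac{\varepsilon T}2-\frac{\varepsilon^4T^2}m=\frac3{16}m^{1/3}T^{2/3}.\qquad\square$$

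### A.2. Proof of Theorem 2

Put $w_t=-(T-N)/N$ for $t\le N$ and $w_t=1$ for $t>N$. Then $\sum_tw_t=0$ and $\sum_tw_t^2=T(T-N)/N\le T^2/N$. For a subset $A$ of the support, define

$$Z(A)=\sum_{t=1}^Tw_t\mathbf 1\{x^{(t)}\in A\}.$$

This is a signed measure of total mass zero, and $\mathbb EZ(A)=0$.

Let $\pi$ be any policy and put $h=g_\pi-g_{\hat\pi}$. Then $|h|\le B$, and (1) gives $\sum_{t\le N}h(x^{(t)})\le0$. Hence

$$\sum_{t>N}h(x^{(t)})\le\sum_{t=1}^Tw_th(x^{(t)})\le B\sum_x|Z(\{x\})|=2B\max_AZ(A).$$

By Hoeffding's inequality and a union bound over the $2^K$ sets $A$, with probability at least $1-\delta$,

$$\max_AZ(A)\le T\sqrt{\frac{K\ln2+\ln(1/\delta)}{2N}}\le K^{1/3}T^{2/3}\Big(1+\sqrt{\ln(1/\delta)/K}\Big).$$

The last step uses $2N\ge K^{1/3}T^{2/3}$. This event does not depend on $\pi$. Adding the exploration regret $BN$ proves both claims. $\square$

### A.3. Proof of Theorem 3

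**Lemma 1 (Second moment of an optimal policy).** *For every distribution $Q$, we have $\mathbb E_Q\,g_{\pi_Q}^2\le3$.*

*Proof.* Run $\pi_Q$ on $x\sim Q$. For $k\in[d]$, let $s_k$ be the state after $k-1$ tests, or the final state if testing ended earlier. Let $a_k$ be the cost of the $k$th test, or 0 if there is none. Thus $a_k$ is a function of $s_k$. Put $C_k=\sum_{l\ge k}a_l$.

Almost surely, $\mathbb E[C_k\mid s_k]\le1$. Otherwise, stopping at the states where this fails would save more than 1 in expected cost and lose at most 1 in reward, contradicting (1). Since $C_1^2\le2\sum_ka_kC_k$, conditioning the $k$th term on $s_k$ gives

$$\mathbb EC_1^2\le2\sum_k\mathbb Ea_k=2\,\mathbb EC_1\le2.$$

Finally, $-C_1\le g_{\pi_Q}\le1$, so $g_{\pi_Q}^2\le1+C_1^2$. $\square$

**Lemma 2 (Loss of the plug-in policy).** *Put*

$$b=\Sigma^{-1/2}(\hat\mu-\mu),\qquad D=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I,\qquad\eta^2=\|b\|_2^2+\|D\|_F^2.$$

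*If $\eta\le1/4$, then $\mathbb E_{\mathcal P}(g_{\pi^*}-g_{\hat\pi})\le7\eta$.*

*Proof.* For distributions $Q,Q'$ with positive densities $q,q'$, write

$$\chi^2(Q'\|Q)=\int\frac{(q'-q)^2}{q}=\int\frac{q'^2}{q}-1.$$

By (1) for $\hat{\mathcal P}$, followed by Cauchy–Schwarz and Lemma 1,

$$
\begin{aligned}
\mathbb E_{\mathcal P}(g_{\pi^*}-g_{\hat\pi})
&\le(\mathbb E_{\mathcal P}-\mathbb E_{\hat{\mathcal P}})g_{\pi^*}+(\mathbb E_{\hat{\mathcal P}}-\mathbb E_{\mathcal P})g_{\hat\pi}\\
&\le\sqrt{3\chi^2(\hat{\mathcal P}\|\mathcal P)}+\sqrt{3\chi^2(\mathcal P\|\hat{\mathcal P})}.
\end{aligned}\tag{2}
$$

Both divergences are invariant under invertible affine maps. After whitening and rotating, the two distributions become $\prod_i\mathcal N(0,1)$ and $\prod_i\mathcal N(\beta_i,1+e_i)$, where $\sum_i(\beta_i^2+e_i^2)=\eta^2$.

Let $q,q'$ be univariate normal densities with variances $v$ and $v'<2v$, whose means differ by $\beta$. Completing the square gives

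$$\int\frac{q'^2}{q}=\Big(1+\frac{(v-v')^2}{v'(2v-v')}\Big)^{1/2}\exp\Big(\frac{\beta^2}{2v-v'}\Big).$$

When $v,v'$ are $1$ and $1+e_i$ in either order, both denominators on the right are at least $1/2$, because $|e_i|\le1/4$. The integral for coordinate $i$ is then at most $\exp(e_i^2+2\beta_i^2)$. Multiplying over $i$ bounds both divergences by $\exp(2\eta^2)-1\le4\eta^2$. Thus (2) is at most $4\sqrt3\,\eta\le7\eta$. $\square$

**Lemma 3 (Gaussian products).** *Let $(u_t,v_t)$, $t\le n$, be i.i.d. centered jointly Gaussian pairs with variances at most 1. For $0<\epsilon<1$,*

$$\mathbb P\Big(\Big|\frac1n\sum_tu_tv_t-\mathbb Eu_1v_1\Big|>\epsilon\Big)\le4e^{-n\epsilon^2/8}.$$

*Proof.* Write $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$. The means of the two squares sum to at most 1. By the third tail bound, the average of each square has relative error at most $\epsilon$, except with probability $2e^{-n\epsilon^2/8}$. $\square$

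*Proof of Theorem 3.* The vectors $z_t=\Sigma^{-1/2}(x^{(t)}-\mu)$ are independent standard Gaussians, and

$$b=\frac1N\sum_{t\le N}z_t,\qquad D=W-bb^\top,\qquad\text{where }W=\frac1N\sum_{t\le N}z_tz_t^\top-I.$$

For the uncentered estimator with $\mu=0$, we have $D=W$ instead.

Put $\epsilon=\sqrt{8L/N}<1$. By the normal tail bound and Lemma 3, all entries of $b$ and $W$ have absolute value at most $\epsilon$, except with probability $6d^2e^{-L}$. The entries of $D$ are then at most $2\epsilon$ in absolute value, so

$$\eta^2\le5d^2\epsilon^2=40d^2L/N\le1/16.$$

By Lemma 2, the function $h=g_{\pi^*}-g_{\hat\pi}$ satisfies $\mathbb E_{\mathcal P}h\le45d\sqrt{L/N}$.

Given the exploration sample, the values $h(x^{(t)})$ for $t>N$ are independent and lie in $[-B,B]$. By Hoeffding's inequality, their sum exceeds its mean by at most $B\sqrt{2TL}$, except with probability $e^{-L}$. The total failure probability is at most $7d^2e^{-L}<\delta$. Adding $BN$ gives the stated bound, and the two rates follow by substituting $N$ and using $\sigma\ge1$. $\square$

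### A.4. Proof of Theorem 4

Whether a pair is observed in episode $t$ is decided before $x^{(t)}$ is drawn. Its successive observations are therefore i.i.d.; append independent copies if there are only finitely many. Put $\epsilon_n=\sqrt{8L_n/n}$. Consider the event that, for every pair and every $n$ with $\epsilon_n<1$, the average of the first $n$ products is within $\lambda_{\max}\epsilon_n$ of $\Sigma_{ij}$. By Lemma 3, it fails with probability at most $d^2\sum_n4e^{-L_n}=2\delta/3$. Assume that it holds.

Fix an episode $t$ with $|\mathcal C|>1$ and $U_t\le1$, so that $t\ge64d^6$. Suppose that an active pair has $n$ earlier observations. Each earlier episode selected a pair with at most $n$ observations and increased its count. Hence $t-1\le d^2(n+1)$. It follows that $t/(2d^2)\le n\le t$ and

$$\epsilon_n\le4d\sqrt{L_t/t}\le\frac{U_t}{2\sigma d^2}<1.$$

Put $a=U_t/(2d)\le1/2$. For $S\in\mathcal C$, the spectral norm of $\hat\Sigma_S-\Sigma_S$ is at most $d$ times its largest absolute entry, and so is at most $a\lambda_{\min}$. Therefore

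$$(1-a)\Sigma_S\preceq\hat\Sigma_S\preceq(1+a)\Sigma_S .$$

Taking determinants and using $|\ln(1\pm a)|<2a$ gives $|\hat H(S)-H(S)|<\lambda da=\lambda U_t/2$.

Consequently, no optimal set is ever deleted, and every survivor of episode $t$ has $\Delta(S)\le2\lambda U_t$. This bounds the regret of episode $t+1$. Once a single candidate remains, it is optimal and there is no further regret.

At most $t_0+1$ episodes are not covered by these bounds. Whenever $U_t\le1$, the first term attains the maximum that defines $U_t$. The covered episodes therefore contribute at most

$$\sum_{t\le T}16\lambda\sigma d^3\sqrt{\frac{L_T}{\kappa t}}\le32\lambda\sigma d^3\sqrt{TL_T/\kappa}.\qquad\square$$

## References

arXiv:2612.32837 (2026) Finite energy and unbounded cumulative reward in sequential decision-making with paid observations. Preprint.

Assouad P (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* 296:1021–1024.

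Atan O, van der Schaar M (2016) Data-driven online decision making with costly information acquisition. arXiv:1602.03600.

Aumann RJ, Maschler M (1995) *Repeated Games with Incomplete Information* (MIT Press).

Cesa-Bianchi N, Lugosi G, Stoltz G (2006) Regret minimization under partial monitoring. *Mathematics of Operations Research* 31(3):562–580.

Chen Q, Al Kontar R (2025) Online learning of optimal sequential testing policies. arXiv:2509.03707.

Chernoff H (1959) Sequential design of experiments. *Annals of Mathematical Statistics* 30(3):755–770.

Guo C, Huang Z, Tang ZG, Zhang X (2019) Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. arXiv:1911.11936.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

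Kikuchi M (1992) A note on the energy inequalities for increasing processes. *Séminaire de Probabilités* 26:533–539.

Seldin Y, Bartlett P, Crammer K, Abbasi-Yadkori Y (2014) Prediction with limited advice and multiarmed bandits with paid observations. *International Conference on Machine Learning*.

Vapnik VN, Chervonenkis AY (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16(2):264–280.

Wainwright MJ (2019) *High-Dimensional Statistics: A Non-Asymptotic Viewpoint* (Cambridge University Press).

Weissman T, Ordentlich E, Seroussi G, Verdú S, Weinberger MJ (2003) Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs.
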